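\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Optimal estimation of missing mass and nearest neighbor risk\\
from a Markov chain with unknown mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ steps of a stationary Markov chain with mixing time $T$ on an
arbitrarily large state space. How accurately can we estimate the stationary
mass of the unseen states, or the risk of a $k$-nearest neighbor rule trained
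on the trajectory? Do we need to know $T$? For the missing mass, the best
known guarantee is a mean squared error of order $(T/n)\log(n/T)$, for an
estimator tuned with $T$. We construct an estimator without tuning parameters
whose error exceeds $\eps$ with probability at most $10\exp(-cn\eps^2/T)$, for
every $\eps$, and we show that no estimator has a better exponent, up to the
constant $c$. In particular, the minimax mean squared error has exact order
$T/n$, and not knowing $T$ costs only a constant factor. The upper bound holds
with $kT$ in place of $T$ for every bounded loss determined by $k$ nearest
neighbors, in any dimension and for any dissimilarity. The proof splits the
error into sums over conditionally independent bridges of the chain.
\end{abstract}

\section{Introduction}

A basic task in learning is to judge, from a sample alone, how well that
sample prepares us for new data. One may ask for the probability that a new
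observation has never been seen before, which is called the missing mass. One
may also ask for the probability that a new observation is misclassified by
its nearest neighbors in the sample. For independent observations both
questions have the same classical answer: remove one point, let it play the
role of the new observation, and average over the choice of the point. This
gives the Good--Turing estimator \cite{Good} in the first case and the
leave-one-out estimate \cite{RW} in the second. The accuracy of Good--Turing
does not depend on the size of the alphabet \cite{MS}, and its mean squared
error has the optimal order $1/n$ \cite{RTS}.

Text, genomes and sensor readings are not independent, and for such data the
recipe fails. A removed point typically has copies or close neighbors just
before and after it, so it does not behave like a new observation. The usual
remedy is to remove a whole window of time around the point \cite{BCN}. If the
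window is too short, the dependence remains. If it is too long, one evaluates
a sample which is substantially different from the real one.

We study this problem for Markov chains and hidden Markov models, whose
dependence is measured by the mixing time $T$. After work on special chains
such as \cite{CTR}, Pananjady, Muthukumar and Thangaraj \cite{PMT} obtained a
general result for the missing mass. Their windowed Good--Turing estimator,
with a window of order $T\log(n/T)$, has mean squared error
$O((T/n)\log(n/T))$, which is minimax optimal up to a logarithmic factor. The
method was extended to the masses of all frequencies in \cite{NMP}. This
leaves three questions. Is the logarithmic factor necessary? Are large errors
exponentially unlikely, as they are for independent data? And can the optimal
accuracy be reached when $T$ is unknown? The last question matters because in
the regime of interest most states are never visited, so the transition matrix
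cannot be learned.

For nearest neighbor rules, the distribution-free exponential bounds we know
of concern independent data. Devroye and Wagner \cite{DW} obtain deviations of
order $(k/n)^{1/3}$. Their constants, like those of Celisse and Mary-Huard
\cite{CM}, grow with the dimension. Bax, Weng and Tian \cite{BWT} reach the
dimension-free order $\sqrt{(k+\log n)/n}$ with a different estimator. Maurer
\cite{Maurer} studies the missing mass in metric spaces, and Feldman et al.\
\cite{FKRTT} relate the error of such leave-one-out estimates to stability
under deletion.

We answer all three questions, and our upper bounds cover the missing mass and
nearest neighbor rules together. The logarithm is not necessary, the error has
Gaussian tails, and a window chosen from the data achieves both properties
without any information about the chain. For the missing mass, the resulting
bound is optimal up to constants at every confidence level.

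\section{Main constructions and results}

This section describes the estimators and the ideas behind their analysis.
Precise definitions and theorems are given in Sections~\ref{sec:notation}
and~\ref{sec:statements}.

{\bf Local losses. } We observe a trajectory $S=(Z_1,\dots,Z_n)$ of a chain
with stationary distribution $\pi$. A loss $f(z;S)\in[0,1]$ is
\emph{$k$-local} if it depends on $S$ only through the $k$ nearest neighbors
of $z$. Our goal is to estimate the random quantity
\[
  R=\int f(z;S)\,\pi(dz).
\]
Here are some examples.
\begin{itemize}
\item The \emph{missing mass}: $f(z;S)=1$ if $z$ does not occur in $S$, and
  $0$ otherwise. Here $k=1$. The same is true of the mass at distance more
  than $r$ from $S$ in a metric space.
\item The mass of all states which occur fewer than $k$ times.
\item The \emph{risk} of a $k$-nearest neighbor classifier or regression
  estimate trained on $S$, with arbitrary weights and a loss in $[0,1]$.
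\end{itemize}

{\bf The estimators. } For an integer $w\ge1$, let $S^{t,w}$ consist of the
observations $Z_s$ with $|s-t|\ge w$. The \emph{window estimator} is
\[
  \hat R_w=\frac1n\sum_{t=1}^n f(Z_t;S^{t,w}).
\]
For the missing mass this is the estimator of \cite{PMT}. To choose $w$, let
$\cW$ be the set of powers of two in $[1,n]$, and define the \emph{adaptive
estimator} $\hat R^*=\hat R_{\hat w}$ by
\begin{equation}\label{eq:select}
  \hat w=\min\Big\{w\in\cW:\ |\hat R_w-\hat R_{w'}|\le \frac{6kw'}{n}
  \ \text{ for all } w'\in\cW,\ w'\ge w\Big\}.
\end{equation}
The largest element of $\cW$ always qualifies. The rule involves neither the
mixing time nor a confidence level. For the missing mass, each $\hat R_w$ can
be read off in linear time from the first and last occurrence of every symbol.

{\bf Main results, intuitively. }

\begin{result}[Accuracy of a fixed window]
As soon as the window is a logarithmic factor longer than $T$, the error of
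$\hat R_w$ is at most $2kw/n$ plus a fluctuation of order $\sqrt{kT/n}$ with
Gaussian tails.
\end{result}

One would expect the effective sample size to be $n/w$, and this is what the
bound of \cite{PMT} gives. It is in fact $n/T$, however long the window is.

\begin{result}[Unknown mixing time]
For every $\delta\in(0,1/2)$, with probability at least $1-\delta$, the error
of $\hat R^*$ is $O(\sqrt{kT\log(1/\delta)/n})$.
\end{result}

\begin{result}[Optimality]
For the missing mass, no estimator improves on this order, even if it is given
$T$ and $\delta$. For general local losses, the product $kT$ in Result~1
cannot be reduced.
\end{result}

{\bf Proof techniques, intuitively. } There are two obstacles. The first is
that the neighbor relation is not symmetric. Every point has $k$ neighbors,
but it may be a neighbor of all other points. A single observation can
therefore change both $R$ and $\hat R_w$ by a constant, and only their
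difference concentrates. For independent blocks of data, we control this
difference by an induction which uses only the number of neighbors that each
query looks at.

The second obstacle is dependence. The standard argument discards gaps of
length $T\log n$ and treats the remaining blocks as independent. This loses a
logarithm. Moreover, we cannot discard the gaps, because they contain training
points. Instead, we condition on the chain at regularly spaced times. The
bridges between these times are exactly independent, and no observation is
lost. The price is that $Z_t$ is now compared with its conditional law, which
differs from $\pi$. But the resulting error is again a sum of the same kind,
and we treat it by doubling the spacing. At spacing $2^jT$, the conditional
laws are within about $2^{-2^j}$ of $\pi$. Hence the contributions of all
scales add up to a constant times that of the first.

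{\bf Building blocks from the literature. } Local rules and the bound on the
effect of deletions go back to Rogers and Wagner \cite{RW} and to \cite{DW}.
Our inequality for independent blocks is reduced to one for decision trees of
small rank, a notion due to Ehrenfeucht and Haussler \cite{EH}. For trees of
small depth, a related entropy inequality was proved by Meir and Wigderson
\cite{MW}. Differentiating a generating function and discarding the dependent
factors is in the spirit of Janson \cite{Janson}. Dyadic decompositions of
leave-one-out sums are used for independent data and uniformly stable
algorithms by Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}. Finally,
\eqref{eq:select} is a form of Lepski's method \cite{Lepski} in which the bias
bound is known and the variance is not. Devroye et al.\ \cite{DLLO} use a
similar comparison to remove the dependence of a mean estimator on $\delta$.

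\section{General assumptions and notation}\label{sec:notation}

{\bf The chain. } Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on
a standard Borel space $\cZ$, with kernel $P$ and marginal $\pi$. Only the
times $1,\dots,n$ are observed. We write $\cF_t=\sigma(Z_s:s\le t)$ and
$\tv(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The total mass of a signed measure is
$\|\nu\|=|\nu|(\cZ)$, so that $\|\mu-\mu'\|=2\tv(\mu,\mu')$. The chain need
not be reversible.

{\bf Neighbors. } Let $\rho:\cZ\times\cZ\to\mathbb R$ be any measurable
function. A \emph{data set} $D$ is a finite set of pairs $(s,z_s)$ with
distinct times $s$. Given a query $z$, sort $D$ by $\rho(z,z_s)$, breaking
ties by $s$. Let $N_k(z;D)$ be the list of the first $k$ pairs, or of all
pairs if there are fewer than $k$. A $k$-local loss is a function
\[
  f(z;D)=F\big(z,N_k(z;D)\big),
\]
where $F$ is fixed and measurable, with values in $[0,1]$. We regard $S$ and
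$S^{t,w}$ as data sets.

{\bf Hidden states. } The estimators use the states only through $\rho$ and
$F$. If these depend only on an observed function of the state, the rest of
the state may remain hidden. This covers hidden Markov models, where $Z_t$
consists of the hidden state and the emission.

{\bf Further notation. } Put $f_t(z)=f(z;S^{t,w})$ and
\[
  \Delta_w=\frac1n\sum_{t=1}^n\Big(f_t(Z_t)-\int f_t\,d\pi\Big).
\]
The letters $c,C$, with or without indices, denote positive absolute
constants. Those without indices may change from one statement to the next.

\begin{table}[h]
\centering
\caption{Main symbols}
\begin{tabular}{|l|l|}
\hline
$\pi$, $T$ & stationary distribution, bound on the mixing time\\
$k$, $w$ & number of neighbors, window length\\
$R$ & quantity to be estimated\\
$\hat R_w$, $\hat R^*$ & window estimator, adaptive estimator\\
$\Delta_w$ & fluctuation of the window estimator\\
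$L_j$ & length of a cell at scale $j$\\
$\mu_t^j$ & law of $Z_t$ given the ends of its bridge at scale $j$\\
$e_t^j$, $d_t^j$ & distance from $\mu_t^j$ to $\pi$ and to $\mu_t^{j-1}$\\
\hline
\end{tabular}
\end{table}

\section{Exact statements of the main results}\label{sec:statements}

We use one of two conditions on the chain. The first is our main setting, and
the second is weaker.
\begin{itemize}
\item \emph{Condition 1.} The mixing time is at most the integer $T\ge1$,
  that is, $\sup_z\tv(P^T(z,\cdot),\pi)\le1/4$.
\item \emph{Condition 2.} With $\beta(t)=\int\tv(P^t(z,\cdot),\pi)\,\pi(dz)$,
  the number
  $\tau=\big(1+\sum_{j\ge0}\sqrt{2^j\beta(2^j)}\big)^2$ is finite.
\end{itemize}
The upper bounds hold for all $n$ and $k$ and for every $k$-local loss.

\begin{theorem}[Accuracy of a fixed window]\label{thm:fixed}
Assume Condition~1. If $0<\eps\le1$ and $w\ge4T\log_2(48/\eps)$, then
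\[
  \Prob\Big(|\hat R_w-R|>\eps+\frac{2kw}{n}\Big)
  \le\Prob\big(|\Delta_w|>\eps\big)
  \le5\exp\Big(-\frac{c\,n\eps^2}{kT}\Big).
\]
If $kT\le n$ and $w\ge4T\log_2\big(48\sqrt{n/(kT)}\big)$, then
$\E(\hat R_w-R)^2\le CkT/n+8(kw/n)^2$.
\end{theorem}

For $k=1$ and the shortest admissible window, the term $(w/n)^2$ is
$O(T/n)$. Thus the windowed Good--Turing estimator itself has mean squared
error $O(T/n)$. The same order holds for all longer windows up to
$\sqrt{nT}$. This wide range of good windows is what makes adaptation
possible.

\begin{theorem}[Unknown mixing time]\label{thm:adaptive}
Assume Condition~1. For every $\eps>0$,
\[
  \Prob\big(|\hat R^*-R|>\eps\big)\le10\exp\Big(-\frac{c\,n\eps^2}{kT}\Big).
\]
In particular, $\E(\hat R^*-R)^2\le CkT/n$.
\end{theorem}

Neither the state space nor the dissimilarity enters this bound. The
exponential tail also permits model selection on a single trajectory. Suppose
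we compare $N\ge2$ fixed rules with at most $k$ neighbors, for instance with
different metrics, and keep the one with the smallest $\hat R^*$. By a union
bound, with probability at least $1-\delta$ its risk is within
$C\sqrt{kT\log(N/\delta)/n}$ of the best of the $N$ risks.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $T\le n$ and $0<\eps\le1/8$. There are two reversible chains on
  a finite set, both satisfying Condition~1, such that every estimator
  $\hat M$ of the missing mass $M$ has, for at least one of them,
  \[
    \Prob\big(|\hat M-M|>\eps\big)\ge\frac14\exp\Big(-\frac{192\,n\eps^2}{T}\Big).
  \]
\item[(b)] Let $2kT\le n$. There are a finite chain satisfying Condition~1 and
  a $k$-local loss such that $\E(\hat R_w-R)^2\ge kT/(1280\,n)$ for all
  $T\le w\le n/(2k)$.
\end{enumerate}
\end{theorem}

Take $\eps=\sqrt{T/n}/8$ in part (a) and $k=1$ in Theorem~\ref{thm:adaptive}.
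This determines the minimax risk for the missing mass: for $1\le T\le n$,
\[
  c\,\frac Tn\ \le\ \inf_{\hat M}\ \sup\ \E(\hat M-M)^2\ \le\ C\,\frac Tn ,
\]
where the supremum is over all stationary chains with mixing time at most $T$.
One estimator attains the upper bound for all $T$.

Condition~1 excludes many time series on unbounded spaces, such as Gaussian
autoregressions. Our last theorem shows that the same estimator keeps its
parametric rate for them, with a weaker tail bound. Condition~2 holds whenever
$\beta(t)=O(t^{-a})$ for some $a>1$.

\begin{theorem}[Chains which do not mix uniformly]\label{thm:beta}
Assume Condition~2. For all $w\ge1$ and $\eps>0$,
\[
  \E|\hat R_w-R|\le C\sqrt{\frac{k\tau}{n}}+\frac{12\tau}{w}+\frac{2kw}{n},
  \qquad
  \Prob\big(|\hat R^*-R|>\eps\big)\le\frac C\eps\sqrt{\frac{k\tau}{n}} .
\]
\end{theorem}

\section{Proofs}

Section~\ref{sec:props} contains the two main steps.
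Proposition~\ref{prop:blocks} treats independent blocks, and
Proposition~\ref{prop:scales} reduces the chain to that case. Each is followed
by the lemmas that go with it. The theorems are assembled in
Section~\ref{sec:thms}.

\subsection{Main propositions for the window estimator}\label{sec:props}

\begin{proposition}[Independent blocks]\label{prop:blocks}
Let $B_b$, $b\in I$, be finitely many independent random data sets on fixed,
disjoint sets of times. Let $D$ be their union with a deterministic data set on
other times. For every $b$, let $\cT_b$ be a finite index set, with the $\cT_b$
disjoint. For every $t\in\cT_b$, suppose that
\begin{itemize}
\item $D_t$ is the restriction of $D$ to a fixed set of times which contains
  no time of $B_b$;
\item $\nu_t$ is a signed measure on $\cZ$ which depends measurably on $B_b$
  alone and satisfies $\E\nu_t=0$.
\end{itemize}
Assume that $\sum_{t\in\cT_b}\|\nu_t\|\le a$ for all $b$, and put
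$W=\sum_t\int f(z;D_t)\,\nu_t(dz)$. Then, for $|\lambda|\le1/(8ka)$,
\[
  \E e^{\lambda W}\le\E\exp\Big(8\lambda^2ka\sum_t\|\nu_t\|\Big).
\]
\end{proposition}

The proof uses the following class of functions of signs
$\sigma\in\{-1,1\}^I$. Consider a decision tree which queries the signs, never
repeats a query along a path, and has values in $[0,1]$ at its leaves. At each
internal node, one of the two outgoing edges is \emph{marked}. Let $\cD_k$ be
the class of functions computed by such a tree in which every internal node
has at most $k-1$ marked edges above it. The depth is not restricted. Fixing
some of the signs preserves membership in $\cD_k$, since we can bypass the
nodes which query them.

\begin{proof}
Take two independent copies $B_b^+,B_b^-$ of every block, with associated
measures $\nu_t^+,\nu_t^-$, and take independent uniform signs $\sigma_b$. We
may assume that $B_b=B_b^{\sigma_b}$, and we write $D_t(\sigma)$ for the
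resulting data sets. The unused blocks $B_b^{-\sigma_b}$ form an independent
copy of the used ones. As $\E\nu_t=0$, the variable $W$ is the conditional
expectation, given the used blocks, of
\[
  \sum_b\sigma_bh_b(\sigma),\qquad
  h_b(\sigma)=\sum_{t\in\cT_b}\int f(z;D_t(\sigma))\,(\nu_t^+-\nu_t^-)(dz).
\]
By Jensen's inequality it is enough to bound the exponential moment of this
sum.

Condition on all $B_b^+$ and $B_b^-$. The function $h_b$ does not depend on
$\sigma_b$. We claim that $\sigma\mapsto f(z;D_t(\sigma))$ belongs to $\cD_k$
for every $z$ and $t$. List all points which can belong to $D_t(\sigma)$, from
both copies and from the deterministic part, in the order used to define
$N_k(z;\cdot)$. Two points with the same time are never both present, so a tie
between them does not matter. Scan the list. On reaching a point from a block
whose sign is still unknown, query that sign, and mark the answer which makes
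the point present. Stop when $k$ present points have been found or the list
ends. At that moment $N_k(z;D_t(\sigma))$ is known. Each marked edge produces
a present point, so no query follows $k$ marked edges. This proves the claim.

We can now apply Lemma~\ref{lem:signs} below, with $2a$ in place of $a$ and
with $A=\sum_t(\|\nu_t^+\|+\|\nu_t^-\|)$. It gives
$\E e^{\lambda W}\le\E\exp(4\lambda^2kaA)$. The Cauchy--Schwarz inequality
completes the proof.
\end{proof}

\begin{lemma}[Signs weighted by decision trees]\label{lem:signs}
Let $\sigma$ be uniform on $\{-1,1\}^I$. For $b\in I$, let
$h_b=\int g_{b,q}\,m_b(dq)$, where $m_b$ is a signed measure and each
$g_{b,q}\in\cD_k$ does not depend on $\sigma_b$. If $\|m_b\|\le a$ for all $b$
and $\sum_b\|m_b\|\le A$, then
\[
  \E\exp\Big(\lambda\sum_b\sigma_bh_b\Big)\le\exp(2kaA\lambda^2)
  \qquad\text{for }|\lambda|\le\frac1{4ka}.
\]
\end{lemma}

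\begin{proof}
Replacing $m_b$ by $-m_b$ if necessary, assume $\lambda\ge0$. We show by
induction on $|I|$ that, throughout the range $0\le\lambda\le1/(4ka)$,
\begin{equation}\label{eq:product}
  \Phi(\lambda):=\E\prod_{b\in I}(1+\lambda\sigma_bh_b)
  \ \le\ \Psi(\lambda):=\exp(kaA\lambda^2).
\end{equation}
This is clear for $I=\emptyset$. Put $u=\lambda a\le1/(4k)$. Since
$|h_b|\le a$, all factors lie in $[1-u,1+u]$ and are positive.

We have
$\Phi'(\lambda)=\sum_i\E\big[\sigma_ih_i\prod_{b\ne i}(1+\lambda\sigma_bh_b)\big]$.
Write $g^{i,+}$ and $g^{i,-}$ for a function $g$ with $\sigma_i$ fixed to $1$
and $-1$. In the $i$th term, first average over $\sigma_i$, on which $h_i$ does
not depend. This produces half the difference of two products. Ordering $I$
and telescoping that difference gives
\[
  \Phi'(\lambda)=\frac\lambda2\sum_i\sum_{b\ne i}
  \E\big[h_i\,\sigma_b\,(h_b^{i,+}-h_b^{i,-})\,H_{i,b}\big],
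\]
where
\[
  H_{i,b}=\prod_{l<b,\ l\ne i}(1+\lambda\sigma_lh_l^{i,+})
          \prod_{l>b,\ l\ne i}(1+\lambda\sigma_lh_l^{i,-})>0 .
\]
Therefore
\begin{equation}\label{eq:derivative}
  \Phi'(\lambda)\le\frac{\lambda a}{2}\sum_b\int\sum_{i\ne b}
  \E\big[|g_{b,q}^{i,+}-g_{b,q}^{i,-}|\,H_{i,b}\big]\,|m_b|(dq).
\end{equation}

Fix $b$, $q$ and a tree for $g=g_{b,q}$. The difference $|g^{i,+}-g^{i,-}|$ is
at most one, and it vanishes unless the computation reaches a node $v$ which
queries $\sigma_i$. If $v$ has depth $s$, reaching it has probability $2^{-s}$
and prescribes $s$ signs, none of which is $\sigma_i$. Condition on these signs
and on $\sigma_b$. The factors of $H_{i,b}$ whose indices were prescribed
contribute at most $(1+u)^s$. The remaining factors form a product of the type
\eqref{eq:product} on a smaller index set, with the same bounds $a$ and $A$.
By induction, its expectation is at most $\Psi(\lambda)$.

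At depth $s$ there are at most $\binom sl$ nodes with exactly $l$ marked edges
above them. Using $\sum_s\binom slx^s=x^l/(1-x)^{l+1}$, we bound the sum over
$i$ in \eqref{eq:derivative} by $\Psi(\lambda)$ times
\[
  \sum_{l=0}^{k-1}\sum_{s\ge0}\binom sl\Big(\frac{1+u}2\Big)^s
  =\sum_{l=0}^{k-1}\frac{2(1+u)^l}{(1-u)^{l+1}}
  \le2k\Big(\frac{1+u}{1-u}\Big)^k\le2ke^{2/3}\le4k .
\]
Hence $\Phi'(\lambda)\le2kaA\lambda\Psi(\lambda)=\Psi'(\lambda)$. Since
$\Phi(0)=\Psi(0)=1$, this proves \eqref{eq:product}. The lemma follows because
$e^x\le(1+x)e^{x^2}$ for $|x|\le1/4$ and $\sum_bh_b^2\le aA$.
\end{proof}

We now return to the chain. Fix an integer $L_0\ge1$ and put $L_j=2^jL_0$. At
scale $j$, divide time into \emph{cells} $(mL_j,(m+1)L_j]$, $m\in\mathbb Z$.
For a time $t$ in cell $m$, define
\[
  t_j^-=(m-1)L_j,\qquad t_j^+=(m+2)L_j,\qquad
  I_j(t)=\{s:t_j^-<s<t_j^+\}.
\]
We will use three elementary properties of these intervals.
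\begin{enumerate}
\item[(i)] Both endpoints are at distance at least $L_j$ from $t$, and
  $|s-t|<2L_j$ for all $s\in I_j(t)$.
\item[(ii)] For $j\ge1$, the interval $I_{j-1}(t)$ and its endpoints lie in
  $I_j(t)$. Indeed, at scale $j-1$ the cell of $t$ has index $2m$ or $2m+1$.
\item[(iii)] For $r\in\{0,1,2\}$, the intervals of the cells
  $m\equiv r\pmod3$ are disjoint. Together with their endpoints they cover
  $\mathbb Z$.
\end{enumerate}
Let $\cT_{j,r}$ be the set of times in $\{1,\dots,n\}$ whose cell at scale $j$
has index $m\equiv r\pmod3$. Let $\mu_t^j$ be the conditional law of $Z_t$
given $Z_{t_j^-}$ and $Z_{t_j^+}$. By the Markov property, it is also the
conditional law of $Z_t$ given $(Z_s)_{s\notin I_j(t)}$. Finally, let
$\mu_t^{-1}$ be the point mass at $Z_t$, and for $j\ge0$ put
\[
  e_t^j=\tv(\mu_t^j,\pi),\qquad d_t^j=\tv(\mu_t^{j-1},\mu_t^j).
\]

\begin{proposition}[Decomposition into scales]\label{prop:scales}
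Let $J\ge0$ and $w\ge2L_J$. Then
\[
  n\Delta_w=\sum_{j=0}^J\sum_{r=0}^2W_{j,r}+U,\qquad |U|\le\sum_{t=1}^ne_t^J,
\]
with random variables $W_{j,r}$ which satisfy
\begin{align}
  \E e^{\lambda W_{j,r}}&\le\E\exp\Big(32\lambda^2kL_j\sum_{t\in\cT_{j,r}}d_t^j\Big)
  \qquad\text{for }|\lambda|\le\frac1{16kL_j},\label{eq:mgf}\\
  \E W_{j,r}^2&\le64\,kL_j\sum_{t\in\cT_{j,r}}\E d_t^j .\label{eq:var}
\end{align}
\end{proposition}

\begin{proof}
Set
\[
  W_{j,r}=\sum_{t\in\cT_{j,r}}\int f_t\,d(\mu_t^{j-1}-\mu_t^j),
  \qquad U=\sum_{t=1}^n\int f_t\,d(\mu_t^J-\pi).
\]
The identity follows by telescoping, and the bound on $U$ follows from
$0\le f_t\le1$.

Fix $j$ and $r$, and condition on the chain at all endpoints of the intervals
in (iii). By the Markov property, the pieces of the trajectory inside these
intervals become independent. We take as blocks the finitely many pieces whose
intervals meet $\{1,\dots,n\}$. The endpoints in $\{1,\dots,n\}$ form the
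deterministic data set. Assign $t\in\cT_{j,r}$ to the block on $I_j(t)$, and
put $D_t=S^{t,w}$ and $\nu_t=\mu_t^{j-1}-\mu_t^j$.

We check the assumptions of Proposition~\ref{prop:blocks}. By (i) and
$w\ge2L_j$, the data set $D_t$ uses no time of $I_j(t)$. The measure $\mu_t^j$
is fixed by the conditioning. The measure $\mu_t^{j-1}$ is a function of the
block on $I_j(t)$, by (ii) if $j\ge1$ and by definition if $j=0$. Its
conditional mean is $\mu_t^j$. For $j=0$ this is the definition of $\mu_t^0$,
and for $j\ge1$ it is the tower property, because $I_{j-1}(t)\subset I_j(t)$.
Lastly, $\|\nu_t\|=2d_t^j\le2$, and each block is assigned at most $L_j$ times.

Thus Proposition~\ref{prop:blocks} applies with $a=2L_j$. Averaging over the
endpoints gives \eqref{eq:mgf}. All variables in \eqref{eq:mgf} are bounded,
so expanding both sides at $\lambda=0$ gives $\E W_{j,r}=0$ and
\eqref{eq:var}.
\end{proof}

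So far we have made no assumption on mixing. It enters through the next lemma.
A particular bridge may be far from stationary, but on average it is close.

\begin{lemma}[Bridges are nearly stationary]\label{lem:bridge}
We always have $\E e_t^j\le3\beta(L_j)$. Under Condition~1 and with $L_0=T$,
we also have
\[
  \E\big[e_t^j\mid\cF_{t_j^-}\big]\le2\cdot2^{-2^j},\qquad
  \E\big[d_t^j\mid\cF_{t_j^-}\big]\le q_j:=4\cdot2^{-2^{j-1}} .
\]
\end{lemma}

\begin{proof}
Write $X=Z_{t_j^-}$, $Y=Z_{t_j^+}$, $s=t-t_j^-$ and $s'=t_j^+-t$. By (i),
$s,s'\ge L_j$.

The number $\E e_t^j$ is the total variation distance between the law of
$(X,Z_t,Y)$ and the law obtained by replacing $Z_t$ with an independent draw
from $\pi$. The first law is within $\beta(s)+\beta(s')$ of $\pi^{\otimes3}$,
and the second is within $\beta(s+s')$ of it. Since $\beta$ is nonincreasing,
the first claim follows.

The coefficient $\bar d(s)=\sup_{z,z'}\tv(P^s(z,\cdot),P^s(z',\cdot))$ is
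submultiplicative, and Condition~1 gives $\bar d(T)\le1/2$. Hence
$\bar d(s),\bar d(s')\le2^{-2^j}$. Given $X=x$, the mean of $e_t^j$ is the
distance between the two laws
\[
  P^s(x,dz)P^{s'}(z,dy)\qquad\text{and}\qquad\pi(dz)P^{s+s'}(x,dy).
\]
They are within $\bar d(s')$ and $\bar d(s)$, respectively, of
$P^s(x,dz)P^{s+s'}(x,dy)$. By the Markov property, this proves the conditional
bound on $e_t^j$. For $j\ge1$, the bound on $d_t^j$ follows from
$d_t^j\le e_t^{j-1}+e_t^j$ and $t_j^-\le t_{j-1}^-$. For $j=0$ it holds
because $q_0>1$.
\end{proof}

\begin{lemma}[Sums over one class of cells]\label{lem:sums}
For $t\in\cT_{j,r}$, let $\xi_t\in[0,1]$ be $\cF_{t_j^+}$-measurable with
$\E[\xi_t\mid\cF_{t_j^-}]\le q$. Then
$\E\exp\big(\theta\sum_t\xi_t\big)\le\exp(2\theta nq)$ for
$0\le\theta\le1/L_j$.
\end{lemma}

\begin{proof}
Let $V$ be the sum of the $\xi_t$ over one cell, which contains $n'\le L_j$
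times of $\cT_{j,r}$. As $\theta V\le1$, we have $e^{\theta V}\le1+2\theta V$.
So the mean of $e^{\theta V}$, given the chain up to the left endpoint of the
cell's interval, is at most $e^{2\theta n'q}$. By (iii), the sums over earlier
cells are determined by that part of the chain. Integrate the cells one at a
time, starting with the last.
\end{proof}

The last lemma is deterministic. It connects $\Delta_w$ with the errors of our
two estimators.

\begin{lemma}[Deletion bias and choice of the window]\label{lem:select}
For every $w$ we have $|\hat R_w-R|\le|\Delta_w|+2kw/n$. Moreover, let
$9k/n\le\eps\le1$, and let $w_*$ be the largest element of $\cW$ with
$kw_*/n\le\eps/9$. Then $kw_*/n>\eps/18$, and $|\hat R^*-R|\le\eps$ whenever
\begin{equation}\label{eq:good}
  |\Delta_w|\le kw/n\qquad\text{for all }w\in\cW\text{ with }w\ge w_* .
\end{equation}
\end{lemma}

\begin{proof}
Fix $z$. We have $f(z;S^{t,w})=f(z;S)$ unless one of the at most $k$ times in
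$N_k(z;S)$ is at distance less than $w$ from $t$. This happens for at most
$2kw$ values of $t$. Averaging over $t$ and integrating over $z$ proves the
first claim.

Since $2w_*\in\cW$, maximality gives $kw_*/n>\eps/18$. Under \eqref{eq:good},
we have $|\hat R_w-R|\le3kw/n$ for all $w\ge w_*$ in $\cW$. So $w_*$ passes
the test in \eqref{eq:select}, and $\hat w\le w_*$. As $\hat w$ passes the test
too,
\[
  |\hat R_{\hat w}-R|\le|\hat R_{\hat w}-\hat R_{w_*}|+|\hat R_{w_*}-R|
  \le9kw_*/n\le\eps . \qedhere
\]
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:thms}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The first inequality follows from Lemma~\ref{lem:select}. For the second, take
$L_0=T$ and let $J$ be the smallest integer with $2^J\ge\log_2(48/\eps)$. Then
$2^J\le2\log_2(48/\eps)$. Thus $w\ge2L_J$, and $4^J\eps\le C$. We bound the two
parts of the decomposition in Proposition~\ref{prop:scales}.

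For $|\lambda|\le1/(16kL_j)$, the number $\theta=32\lambda^2kL_j$ is at most
$1/L_j$. Hence \eqref{eq:mgf} and Lemmas~\ref{lem:bridge} and~\ref{lem:sums}
give
\[
  \E e^{\lambda W_{j,r}}\le\exp(64\lambda^2kL_jnq_j).
\]
Let $W=\sum_{j,r}W_{j,r}$. Apply H\"older's inequality with the weights
$p_{j,r}=2^{-j}/6$, whose sum is at most one. For
$|\lambda|\le1/(96\cdot4^JkT)$ we obtain
\[
  \log\E e^{\lambda W}\le\sum_{j,r}p_{j,r}\log\E e^{\lambda W_{j,r}/p_{j,r}}
  \le1152\,\lambda^2kTn\sum_{j\ge0}4^jq_j=C_1\lambda^2kTn .
\]
The series converges, so $C_1$ does not depend on $J$. Choose
$\lambda=\pm c_1\eps/(kT)$, where $c_1\le1/(4C_1)$ is small enough to make this
value admissible. Such a $c_1$ exists because $4^J\eps\le C$. Markov's
inequality yields
\[
  \Prob(|W|>n\eps/2)\le2\exp\Big(-\frac{c_1n\eps^2}{4kT}\Big).
\]

For the remainder $U$, note that $2\cdot2^{-2^J}\le\eps/24$.
Lemmas~\ref{lem:bridge} and~\ref{lem:sums} with $\theta=1/L_J$ give, for each
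$r$,
\[
  \Prob\Big(\sum_{t\in\cT_{J,r}}e_t^J>\frac{n\eps}6\Big)
  \le\exp\Big(-\frac{n\eps}{12L_J}\Big)\le\exp\Big(-\frac{c\,n\eps^2}{T}\Big).
\]
Outside these three events, $|U|\le n\eps/2$. A union bound proves the tail
inequality.

Under the assumption of the last statement, the tail inequality holds for all
$\eps\in[\sqrt{kT/n},1]$. As $|\Delta_w|\le1$, integration gives
$\E\Delta_w^2\le CkT/n$. Finally,
$(\hat R_w-R)^2\le2\Delta_w^2+8(kw/n)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $c_0$ be the constant in the exponent of Theorem~\ref{thm:fixed}, and put
$x=n\eps^2/(kT)$. We may assume $\eps\le1$ and $x\ge\max\{720,324/c_0\}$,
since otherwise the claim is trivial for small enough $c$. In particular
$\eps\ge9k/n$. Let $w_*$ be as in Lemma~\ref{lem:select}.

Consider $w=2^iw_*\in\cW$ with $i\ge0$, and put $\eps_w=kw/n>2^i\eps/18$. If
$\eps_w\ge1$, then $|\Delta_w|\le\eps_w$ always holds. Otherwise
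Theorem~\ref{thm:fixed} applies with accuracy $\eps_w$, because
\[
  w>\frac{n\eps}{18k}=\frac{xT}{18\eps}\ge\frac{40T}{\eps}
  \ge4T\log_2\frac{864}{\eps}\ge4T\log_2\frac{48}{\eps_w}.
\]
So \eqref{eq:good} fails with probability at most
$\sum_{i\ge0}5\exp(-4^ic_0x/324)\le10\exp(-c_0x/324)$.
Lemma~\ref{lem:select} gives the tail bound, and integrating it gives the mean
squared error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use sticky chains, as in \cite{CTR}. Let $K=\lceil n/\eps\rceil$ and
$\theta_\pm=1/2\pm2\eps$. Let $\pi_\pm$ give mass $1-\theta_\pm$ to the state
$0$ and mass $\theta_\pm/K$ to each of the states $1,\dots,K$. At each step,
the chain draws a new state from $\pi_\pm$ with probability
$\gamma=\min\{1,2/T\}$, and otherwise stays where it is. It is reversible, and
Condition~1 holds because $(1-\gamma)^T\le e^{-2}$.

The missing mass always lies in $[\theta_\pm-\eps,\theta_\pm]$. An estimate
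with error at most $\eps$ is therefore at least $1/2$ for the first chain and
less than $1/2$ for the second. The trajectory is a function of the times and
values of the draws. The times have the same law for both chains, and the
expected number of draws, including the initial one, is at most
$1+n\gamma\le3n/T$. By data processing, the Kullback--Leibler divergence
$\kappa$ between the two laws of the trajectory satisfies
\[
  \kappa\le\frac{3n}T\cdot4\eps\log\frac{1+4\eps}{1-4\eps}\le\frac{192\,n\eps^2}T .
\]
Every test between two laws at divergence $\kappa$ errs with probability at
least $e^{-\kappa}/4$ under one of them \cite[Theorem~2.2]{Tsybakov}. This
proves (a).

(b) Let $K=\lceil4n/(kT)\rceil\le5n/(kT)$. Let the variables $\zeta_t$ be
independent. With probability $1-1/T$, the variable $\zeta_t$ is blank.
Otherwise it consists of a uniform class in $\{1,\dots,K\}$ and an independent
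uniform sign. The chain $Z_t=(\zeta_t,\zeta_{t-1},\dots,\zeta_{t-T+1})$
satisfies Condition~1.

If all entries of a query $z$ are blank, let its loss be $1/2$. Otherwise let
$\ell$ and $y$ be the class and sign of its most recent nonblank entry. Put
$\rho(z,z')=0$ if the first entry of $z'$ has class $\ell$, and
$\rho(z,z')=1$ in all other cases. Let the loss be $(1+yy')/2$, where $y'$ is
the product of the signs of the first entries of those members of $N_k$ which
have $\rho=0$. This loss is $k$-local. Under $\pi$ the sign $y$ is uniform and
independent of $\ell$, so $R=1/2$.

Call $t\in\{T,\dots,n\}$ \emph{good} if $Z_t$ has a most recent nonblank entry,
say at time $s$ and of class $\ell$, and if the following holds: at most $k$
times in $\{1,\dots,n\}\setminus\{s\}$ have class $\ell$, and none of them is
at distance less than $w$ from $t$. A nonblank entry exists with probability
at least $1/2$. Given $s$ and $\ell$, every other time has class $\ell$ with
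probability at most $1/(TK)\le k/(4n)$. By Markov's inequality and
$w\le n/(2k)$, each of the two further requirements then fails with
probability at most $1/4$. So the number $G$ of good times satisfies
$\E G\ge(n-T+1)/4\ge n/8$.

Now condition on the blanks and the classes. Then $2n(\hat R_w-R)$ is a sum of
monomials in independent uniform signs, each with coefficient $+1$. Since
$w\ge T$, the time $s$ is removed from $S^{t,w}$. Hence every good time of
class $\ell$ contributes the same monomial, namely the product of all signs of
class $\ell$ in $\{1,\dots,n\}$. Let $G_\ell$ be the number of these good
times. Distinct monomials are orthonormal, so the conditional second moment is
at least $\sum_\ell G_\ell^2\ge G^2/K$. Therefore
\[
  \E(\hat R_w-R)^2\ge\frac{(\E G)^2}{4n^2K}\ge\frac1{256K}\ge\frac{kT}{1280\,n}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
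Put $x=\sqrt{k\tau/n}$. We first show that
\begin{equation}\label{eq:l1}
  \E|\Delta_w|\le Cx+12\tau/w .
\end{equation}
This is trivial for $w=1$, because $\tau\ge1$. For $w\ge2$, apply
Proposition~\ref{prop:scales} with $L_0=1$ and the largest $J$ such that
$2^{J+1}\le w$. We have $d_t^0\le1$, and Lemma~\ref{lem:bridge} gives
$\E d_t^j\le6\beta(2^{j-1})$ for $j\ge1$. By \eqref{eq:var} and the definition
of $\tau$, it follows that $\sum_{j,r}\E|W_{j,r}|\le C\sqrt{kn\tau}$. Also
$\E|U|/n\le3\beta(2^J)\le3\tau/2^J\le12\tau/w$. This proves \eqref{eq:l1}, and
the first claim follows from Lemma~\ref{lem:select}.

For the second claim we may assume $9x\le\eps\le1$, which implies
$\eps\ge9k/n$. With $\eps_w=kw/n$, Markov's inequality and \eqref{eq:l1} give
\[
  \Prob(|\Delta_w|>\eps_w)\le C\frac{x}{\eps_w}+12\frac{x^2}{\eps_w^2}.
\]
Sum this over $w=2^iw_*$, using $\eps_w>2^i\eps/18$ and $x\le\eps$. The sum is
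at most $Cx/\eps$, and Lemma~\ref{lem:select} completes the proof.
\end{proof}

\section{Discussion}

For estimating the missing mass in the worst case, $n$ steps of a Markov chain
with mixing time $T$ are worth $n/T$ independent observations, up to a constant
factor. This holds for the mean squared error and for the tail probabilities,
and it holds whether or not $T$ is known. The same estimator applies to the
risk of nearest neighbor rules, with no assumption on the geometry of the
data.

The analysis also says how windows should be chosen. It is natural to use the
shortest window which removes the dependence, and this requires knowing $T$.
By Theorem~\ref{thm:fixed}, a longer window adds only a bias of known size. So
for a target accuracy $\eps$ one can take the longest window that this bias
allows, $w\approx\eps n/k$. This is a fixed fraction of the sample and does not
involve $T$.

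Some limitations remain. We have not optimized the constants, and they are
large. The estimator does not need $T$, but a confidence interval built from
our bounds does. For growing $k$, we have shown that the factor $kT$ is sharp
for window estimators over all local losses, but not that it is minimax over
all estimators. Particular rules may also behave better. For example, with
independent data and binary majority vote, the leave-one-out estimate has mean
squared error $O(\sqrt k/n)$ \cite{DW}.

Finally, our proof relies on the exact independence of bridges, which is a
consequence of the Markov property. It covers hidden Markov models but not
general mixing processes. We do not know whether Theorem~\ref{thm:adaptive}
holds for every process with geometrically decaying uniform mixing
coefficients.

\end{document}
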